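# FROM REUSED TARGETS TO POPULATION CERTIFICATES: TIGHT RATES FOR REGULARIZED CONVEX TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A post hoc certificate states that no exchange of at most $q$ examples improves a selected subset by more than a tolerance. The statistical guarantee of Anonymous (2027) needs target rows that played no part in selection. We determine the worst-case cost of dropping this requirement, up to universal constants. In our setting, $k\ge2$ of $N\ge2k$ examples are selected, training uses convex Lipschitz losses and a strongly convex regularizer, and target losses are Lipschitz with normalized smoothness $\mu\in[1,\infty]$. With $n$ reused rows and fixed confidence, the smallest certifiable tolerance has normalized order

$$\frac qk\min\Big\{1,\sqrt{\frac{r\log(N/k)}{n}}\Big\},\qquad r=\min\{k,\ (k/q)^2,\ \mu^2\}.$$

The lower bound holds for every certifier, even with convex target losses and unlimited retraining. The upper bound rests on a geometric result. For $G$-Lipschitz losses and regularization strength $\lambda$, the set of all retrained models has Gaussian width at most $(G/\lambda)\sqrt{2\log(N/k)}$ in every dimension, and the constant is sharp. Comparable width bounds hold for finite training with Lipschitz updates that are affine in the data weights.

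## 1 INTRODUCTION

Targeted data selection uses a small target sample to decide which examples to train on. Anonymous (2027) shows how to certify afterwards that no nearby subset does much better. That certificate covers either the empirical target or, given a second independent sample, the population target. Its Appendix B.6 explains why the statistical argument fails when one sample serves both purposes. Its detection study reuses target rows and therefore makes only empirical claims. We ask how far the population guarantee can be extended to reused rows.

The difficulty is that a selector can search $\binom Nk$ subsets for one whose neighbourhood looks unimprovable on the sample. A union bound protects against this search at the cost of a factor $k\log(N/k)$ in sample size. It ignores the fact that all these models come from the same $N$ losses.

Our main observation is that convexity of the individual losses makes the set of retrained models statistically as small as a set of $N/k$ points. Translating the normal cones of this set by one example's gradients never makes two cones overlap, and this controls the Gaussian width. For smooth targets, the factor $k\log(N/k)$ then falls to $\log(N/k)$. For nonsmooth targets and small exchanges, we show that the union bound cannot be improved.

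1. **The width of the retrained models.** For convex Lipschitz losses with a strongly convex regularizer, we bound the width with a sharp constant. Neither smoothness nor bounded dimension is needed (Theorem 4.2).
2. **The optimal allowance for reuse.** For this training rule and Lipschitz targets, one additive allowance converts any empirical certificate into a population certificate. When $N\ge2k\ge4$ and $\mu\ge1$, no certifier improves on its worst-case order, at any exchange radius (Theorem 5.1).
3. **Finite training.** We extend the width bound to Lipschitz updates that are affine in the weights. With bounded steps, the batch may be chosen afresh at every step (Propositions 5.2 and 5.3).

## 2 Background and Motivation

### 2.1 Background

**Validation reuse.** Feng & Simon (2019) bound the cost of tuning in terms of the number of hyperparameters, which is $N$ for data reweighting. Bao et al. (2021) analyse the stability of particular tuning algorithms. Information bounds charge for what a selector learns about the sample (Russo & Zou, 2016; Li & Long, 2026), which can be $\log\binom Nk$. Inane et al. (2026) show that competing with the best subset can require a validation sample that grows with the pool. Our upper bound covers all selectors by using the structure of regularized convex training. Our lower bound concerns certification of a given subset.

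**Complexity of solution sets.** With linear losses and a ridge penalty, the retrained models lie in the convex hull of $N$ points, whose width is classical (see Bellec, 2017). For nonlinear losses, one can combine Maurey's sampling argument with stability (Bousquet & Elisseeff, 2002) and Dudley's integral, but this loses a logarithmic factor. The chain rule of Maurer (2016) loses a constant factor at each composition.

**Uniform convergence.** For losses of linear predictors, dimension-free control of gradients is already available (Foster et al., 2018). For general convex losses, uniform convergence over a ball requires a sample that grows with dimension (Shalev-Shwartz et al., 2010; Feldman, 2016). Our hard instance borrows Feldman's idea of independent perturbations indexed by a code. We analyse it with the standard second-moment method (Ingster & Suslina, 2003).

### 2.2 Motivation

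Failure of uniform convergence does not by itself prevent certification. A certificate needs only a one-sided bound, and Anonymous (2027) shows that one-sided control of curvature can be much cheaper than symmetric control. We therefore seek a lower bound against all decision rules. It will show that, for the sampling error under reuse, a symmetric allowance already has the optimal worst-case order.

## 3 Selection Decisions with a Reused Target

### 3.1 Training rule and target

We keep the weighted training problem of Anonymous (2027):

$$\mathcal W_k=\{w\in\mathbb R_+^N:\mathbf 1^\top w=1,\ w_i\le1/k\},\qquad \theta(w)=\arg\min_{\theta\in\mathbb R^d}\ \sum_iw_i\ell_i(\theta)+r_0(\theta).$$

A size-$k$ subset $S$ has weights $w_S=\mathbf 1_S/k$ and model $\theta_S=\theta(w_S)$. The pool is fixed, and target rows $Z_1,\dots,Z_n$ are drawn independently from a law $P$. A row loss $f$ defines $R(\theta)=\mathbb Ef(\theta;Z)$, assumed finite, and $\widehat R(\theta)=n^{-1}\sum_jf(\theta;Z_j)$. The neighbourhood regret is

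$$\mathrm{Reg}_q(S)=\max_{|T|=k,\ |T\setminus S|\le q}\{R(\theta_S)-R(\theta_T)\}.$$

Replacing $R$ by $\widehat R$ gives $\widehat{\mathrm{Reg}}_q(S)$. The choice $q=k$ gives global regret.

**Assumption 3.1 (Training).** Each $\ell_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, and $r_0:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex.

**Assumption 3.2 (Target rows).** Each $f(\cdot\,;Z)$ is $L_1$-Lipschitz and has an $L_2$-Lipschitz gradient. The value $L_2=\infty$ means that differentiability is not required.

Logarithms are natural and unmarked norms are Euclidean. We write

$$h=\log\frac Nk,\qquad s=\frac{L_1G}{\lambda},\qquad \mu=\frac{L_2G}{\lambda L_1}.$$

Every neighbourhood regret is at most $2sq/k$ (Appendix A), so $sq/k$ is the natural unit of tolerance.

### 3.2 Reliable certifiers

A *certifier* maps a subset and the target rows to a probability of certifying. It knows the training problem and $f$, and its computation is unrestricted. It is *$(\epsilon,\delta)$-reliable* if two conditions hold for every $P$.

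1. **Validity under reuse.** For every selector $\widehat S=\widehat S(Z_1,\dots,Z_n)$, the probability that $\widehat S$ is certified while $\mathrm{Reg}_q(\widehat S)>\epsilon$ is at most $\delta$.
2. **Power.** Every fixed subset that is globally optimal for $R$ is certified with probability at least $1/2$.

The second condition is deliberately weak, which strengthens the lower bound.

## 4 From Convex Losses to a Small Set of Models

### 4.1 Translated cones

For a bounded set $X\subset\mathbb R^d$, the Gaussian width is $\omega(X)=\mathbb E\sup_{x\in X}\langle\xi,x\rangle$, where $\xi\sim\mathcal N(0,I)$.

**Lemma 4.1 (Translated cones).** *Let $X\subset\mathbb R^d$ be finite. Suppose each $x\in X$ carries weights $w(x)\in\mathcal W_k$ and vectors $V_1(x),\dots,V_N(x)$ such that, for all $i,x,x'$,*

$$\langle V_i(x)-V_i(x'),x-x'\rangle\le0,\qquad \sum_iw_i(x)\|V_i(x)\|^2\le B^2. \tag{1}$$

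*Let $x^*$ be the almost surely unique maximizer of $\langle\xi,x\rangle$ over $X$. Then*

$$\mathbb E\Big\langle\xi,\sum_iw_i(x^*)V_i(x^*)\Big\rangle\le B\sqrt{2h}.$$

When each $V_i$ is constant, this is the usual Gaussian maximal inequality. The lemma allows $V_i$ to depend on the maximizer, provided the dependence has the sign in (1).

The proof combines the injectivity argument for monotone maps (Minty, 1962) with the Gaussian shift formula. It was suggested by convexity of entropy along generalized geodesics (Ambrosio et al., 2005), and it is related to the exponential inequality of Vitale (1996).

### 4.2 The width of all retrained models

**Theorem 4.2 (Width bound).** *Under Assumption 3.1, for all $1\le k\le N$ and all $d$,*

$$\boxed{\ \omega\big(\{\theta(w):w\in\mathcal W_k\}\big)\le\frac G\lambda\sqrt{2\log\frac Nk}.\ }$$

*The constant $\sqrt2$ cannot be reduced.*

Linear losses attain the constant asymptotically. Thus training curvature variation and Hessian differences between examples, the two sources of the correction in Anonymous (2027), add nothing to the leading worst-case width. Stability of the training map alone would allow a width of order $\sqrt{kh}$ (Remark C.2).

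## 5 Certification under Target Reuse

### 5.1 The optimal allowance

Define

$$r=\min\Big\{k,\ \frac{k^2}{q^2},\ \mu^2\Big\},\qquad \varepsilon_n=s\,\frac qk\,\min\Big\{1,\sqrt{\frac{rh+\log(1/\delta)}n}\Big\}.$$

**Theorem 5.1 (Cost of reuse).** *There are universal constants $c,C>0$ such that the following holds whenever $k\ge2$, $N\ge2k$, $1\le q\le k$, $n\ge1$, $0<\delta\le1/10$ and $\mu\in[1,\infty]$.*

*(a) Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$,*

$$\big|\mathrm{Reg}_q(S)-\widehat{\mathrm{Reg}}_q(S)\big|\le C\varepsilon_n\quad\text{for all size-}k\text{ subsets }S.$$

*Consequently an $(\epsilon,\delta)$-reliable certifier exists for every $\epsilon\ge2C\varepsilon_n$.*

*(b) There is an instance satisfying both assumptions for which no certifier is $(\epsilon,\delta)$-reliable at any $\epsilon\le c\varepsilon_n$. Its training objective is $C^\infty$, every row loss is convex and $C^2$, and $d\le rN/k+2$.*

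If $\mu<1$, part (a) still holds with $\mu$ replaced by $1$.

Part (a) compares exact retrained gains. Let $\widehat U$ be any valid upper bound on empirical regret, such as Theorem 4.2 or Proposition I.5 of Anonymous (2027) applied to $\widehat R$. Then $\widehat U+C\varepsilon_n$ bounds population regret, however the subset was chosen. Scores, curvature constants and response vectors may all be computed from the same rows, with no separate confidence bounds.

The instance in part (b) hides one optimal subset among $e^{\Omega(rh)}$ improvable ones. Its rows share a curved term that makes them convex. Training curvature variation cancels this term exactly on every retrained model, so convexity of the target gives the certifier no help.

### 5.2 Required target size

Fix $\delta$ and write the tolerance as $\epsilon=u\,sq/k$, with $0<u\le c$. Theorem 5.1 gives the following worst-case sample sizes.

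| Target rows | Radius | Reused rows, necessary and sufficient |
|---|---|---|
| Smooth, $\mu=\Theta(1)$ | any $q$ | $\Theta(\log(N/k)/u^2)$ |
| Lipschitz | $q\le\sqrt k$ | $\Theta(k\log(N/k)/u^2)$ |
| Lipschitz | $q\ge\sqrt k$ | $\Theta((k/q)^2\log(N/k)/u^2)$ |

For comparison, a subset fixed before sampling has fewer than $N^2$ one-swap neighbours. Hoeffding's inequality therefore makes $O(\log N/u^2)$ fresh rows sufficient at $q=1$. With Lipschitz rows and $N=2k$, reuse raises this requirement by a factor of order at least $k/\log k$. With $\mu=\Theta(1)$ and a fixed selection fraction, the requirement is $O(1/u^2)$ regardless of pool size.

### 5.3 Finite training

Consider $K$ updates from a fixed initial state $z_0$,

$$z_t=\sum_iw_i^{(t)}\Phi_{t,i}(z_{t-1}).$$

Assume each $\Phi_{t,i}$ is $\kappa_t$-Lipschitz on the states reachable at time $t-1$. For $\kappa_t,b_t>0$, put $c_0=0$ and $c_t=\kappa_tc_{t-1}+b_t$. This is the response recursion in Theorem B.17 of Anonymous (2027), with the Lipschitz condition now imposed on each example's update.

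**Proposition 5.2 (Fixed weights).** *Let $w^{(t)}=w\in\mathcal W_k$ at every step, and suppose $\|\Phi_{t,i}(z)-\Phi_{t,j}(z)\|\le2b_t$ on reachable states. Then*

$$\|z_K(w)-z_K(w')\|\le c_K\|w-w'\|_1,\qquad \omega(\{z_K(w):w\in\mathcal W_k\})\le12c_K\sqrt h.$$

*Hence Theorem 5.1(a) holds for this training rule with $G/\lambda$ replaced by $c_K$.*

This includes full-batch gradient descent and momentum on smooth nonconvex losses, although $c_K$ may then grow exponentially.

**Proposition 5.3 (Changing batches).** *Let each $w^{(t)}$ range freely over $\mathcal W_m$, where $m$ is a batch size. Suppose $\|\Phi_{t,i}(z)-\kappa_tz\|\le b_t$ on reachable states. Then the states reachable at time $K$ have width at most $\pi c_K\sqrt{2\log(N/m)}$.*

For example, take $\Phi_{t,i}(z)=(1-\gamma\lambda)z-\gamma\nabla\ell_i(z)$ with convex, $G$-Lipschitz, $H$-smooth losses and $0<\gamma H\le2(1-\gamma\lambda)$. Then $\kappa_t=1-\gamma\lambda$, $b_t=\gamma G$ and $c_K\le G/\lambda$. The bound covers every batch schedule and does not grow with the horizon.

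## 6 Conclusion

For regularized convex Lipschitz training and Lipschitz targets, post hoc certificates remain valid on a reused target after one additive allowance. Theorem 5.1 determines its optimal worst-case order for $N\ge2k\ge4$ and $\mu\ge1$. The lower bound uses general convex rows, so special target families can be easier. The upper bound uses the regularizer's curvature and unoptimized constants, and we make no numerical claim about the experiments of Anonymous (2027). Whether verified data curvature can replace $\lambda$ in Theorem 4.2 is left open.

## A Translated cones and the width bound

**Proof of Lemma 4.1.** The open cones

$$C_x=\{\xi:\langle\xi,x-x'\rangle>0\text{ for all }x'\in X\setminus\{x\}\}$$

partition $\mathbb R^d$ up to a null set. Fix $i$ and $t>0$. The translates $C_x-tV_i(x)$ are pairwise disjoint. Indeed, suppose $\xi-tV_i(x)=\xi'-tV_i(x')$ with $\xi\in C_x$, $\xi'\in C_{x'}$ and $x\ne x'$. Then

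$$0<\langle\xi-\xi',x-x'\rangle=t\langle V_i(x)-V_i(x'),x-x'\rangle\le0,$$

which is impossible.

The Gaussian measure of $C_x-tV$ equals $\mathbb E[\mathbf 1_{C_x}(\xi)\,e^{t\langle\xi,V\rangle-t^2\|V\|^2/2}]$. Summing over the disjoint translates gives $\mathbb Ee^{Y_i}\le1$, where

$$Y_i=t\langle\xi,V_i(x^*)\rangle-\tfrac12t^2\|V_i(x^*)\|^2.$$

Jensen's inequality and $w_i\le1/k$ now yield

$$\exp\Big(\mathbb E\sum_iw_i(x^*)Y_i\Big)\le\mathbb E\sum_iw_i(x^*)e^{Y_i}\le\frac Nk.$$

The expectation in the lemma is therefore at most $h/t+tB^2/2$. Take the infimum over $t>0$. □

**Proof of Theorem 4.2.** By separability and monotone convergence, it suffices to treat a finite set $X$ of retrained models. For each $\theta\in X$, fix weights $w$ that produce it. Optimality provides subgradients $g_i\in\partial\ell_i(\theta)$ such that $\bar g=\sum_iw_ig_i$ satisfies $-\bar g\in\partial r_0(\theta)$. When $w_i=0$, choose any subgradient. Let $\theta_0$ minimize $r_0$, and put

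$$V_i(\theta)=\lambda(\theta-\theta_0)+\bar g-g_i.$$

Write $\Delta$ for the difference between quantities attached to two points of $X$. Strong convexity gives $\langle\Delta\bar g,\Delta\theta\rangle\le-\lambda\|\Delta\theta\|^2$, and convexity gives $\langle\Delta g_i,\Delta\theta\rangle\ge0$. Hence $\langle\Delta V_i,\Delta\theta\rangle\le0$.

Since $0\in\partial r_0(\theta_0)$, strong convexity also gives $\lambda\|\theta-\theta_0\|\le\|\bar g\|$. Thus

$$\sum_iw_i\|V_i\|^2=\lambda^2\|\theta-\theta_0\|^2+\sum_iw_i\|g_i\|^2-\|\bar g\|^2\le G^2.$$

Finally, $\sum_iw_iV_i=\lambda(\theta-\theta_0)$. Lemma 4.1 gives $\lambda\,\omega(X)\le G\sqrt{2h}$.

For sharpness, let $N=Ak$ and $r_0=\lambda\|\theta\|^2/2$. Take $k$ copies of $-G\langle e_a,\theta\rangle$ for each $a\in[A]$. The width is $G/\lambda$ times the expected maximum of $A$ independent standard normals. That expectation is $(1+o(1))\sqrt{2\log A}$ as $A\to\infty$. □

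**Stability.** We also use the standard bound

$$\|\theta(w)-\theta(w')\|\le(G/\lambda)\|w-w'\|_1. \tag{2}$$

To obtain it, add the strong convexity inequalities at the two minimizers $\theta,\theta'$:

$$\lambda\|\theta-\theta'\|^2\le\sum_i(w_i-w_i')\big(\ell_i(\theta')-\ell_i(\theta)\big)\le G\|w-w'\|_1\|\theta-\theta'\|.$$

An exchange of at most $q$ examples therefore moves the model by at most $2Gq/(\lambda k)$.

## B Uniform control of retrained gains

We use two published results. In this appendix, $C$ denotes a universal constant that may change between occurrences.

**Chaining** (Dirksen, 2015, Theorem 3.2, with the majorizing measure theorem of Talagrand, 1987). Let $(Y_x)$ take values in a normed space and be indexed by a finite set $X\subset\mathbb R^d$. Suppose $\Pr(\|Y_x-Y_{x'}\|\ge t\sigma\|x-x'\|)\le2e^{-t^2}$ for all $t\ge0$ and $x\ne x'$. Then $\mathbb E\max_x\|Y_x-Y_{x_0}\|\le C\sigma\,\omega(X)$ for every $x_0\in X$.

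**Vector Hoeffding inequality** (Pinelis, 1994, Theorem 3.5). The mean $\bar Y$ of $n$ independent centred Euclidean vectors of norm at most $a>0$ satisfies $\Pr(\|\bar Y\|\ge ta\sqrt{2/n})\le2e^{-t^2}$.

**Lemma B.1 (Deviation over close pairs).** *Let $\Theta\subset\mathbb R^d$ be a fixed finite set, let $E=\widehat R-R$, and put*

$$D=\max\{E(\theta)-E(\theta'):\theta,\theta'\in\Theta,\ \|\theta-\theta'\|\le\rho\}.$$

*Under Assumption 3.2, $D\le2L_1\rho$ always. With probability at least $1-\delta$,*

$$\sqrt n\,D\le C\min\Big\{L_1\rho\sqrt{\log|\Theta|},\ \ L_1\omega(\Theta),\ \ L_1\rho+L_2\rho\,\omega(\Theta)\Big\}+L_1\rho\sqrt{2\log(1/\delta)}.$$

*The third entry is omitted when $L_2=\infty$.*

*Proof.* The deterministic bound follows from Lipschitz continuity. Changing one row changes $D$ by at most $2L_1\rho/n$. By McDiarmid's inequality, it remains to bound $\sqrt n\,\mathbb ED$ by a constant times each entry of the minimum.

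Each difference $E(\theta)-E(\theta')$ is centred and sub-Gaussian with variance proxy $L_1^2\|\theta-\theta'\|^2/n$. The maximal inequality over at most $|\Theta|^2$ pairs gives the first entry. Chaining with $\sigma=L_1\sqrt{2/n}$ gives the second.

For the third, integration along segments gives $D\le\rho\sup_{\theta\in\operatorname{conv}\Theta}\|\nabla E(\theta)\|$. At a fixed point, $\mathbb E\|\nabla E(\theta)\|\le L_1/\sqrt n$. An increment $\nabla E(\theta)-\nabla E(\theta')$ is a mean of independent centred vectors of norm at most $2L_2\|\theta-\theta'\|$. Chaining therefore applies with $\sigma=2L_2\sqrt{2/n}$ on every finite subset of $\operatorname{conv}\Theta$. Each such subset has width at most $\omega(\Theta)$, and continuity extends the bound to the whole hull. □

**Proof of Theorem 5.1(a).** Take $\Theta=\{\theta_S:|S|=k\}$ and $\rho=2Gq/(\lambda k)$. By (2), every allowed exchange is among the pairs defining $D$, in both orders. Hence $|\mathrm{Reg}_q(S)-\widehat{\mathrm{Reg}}_q(S)|\le D$ for all $S$.

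Since $h\ge\log2$, we have $\log|\Theta|\le k(1+h)\le3kh$. By Theorem 4.2, the three entries in Lemma B.1 are at most $sq/k$ times

$$2\sqrt{3kh},\qquad (k/q)\sqrt{2h},\qquad 2+2\mu\sqrt{2h},$$

respectively. The smallest of these is at most $C\sqrt{rh}$. Together with $D\le4sq/k$, this gives $D\le C\varepsilon_n$ with probability at least $1-\delta$.

For $\epsilon\ge2C\varepsilon_n$, certify exactly when $\widehat{\mathrm{Reg}}_q(S)\le\epsilon/2$. On the event above, every optimal subset is certified and every certified subset has regret at most $\epsilon$. □

## C The lower bound

**Lemma C.1 (Gilbert–Varshamov code).** *Let $N\ge2k$, $A=\lfloor N/k\rfloor$ and $p\ge1$. There is a set $\mathcal V\subset[A]^p$ with pairwise Hamming distances greater than $p/4$ and $\log|\mathcal V|\ge ph/16$.*

*Proof.* The binary entropy at $1/4$ is below $0.57$, so a Hamming ball of radius $p/4$ has at most $e^{0.57p}(A-1)^{p/4}$ points. A maximal packing therefore satisfies

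$$\log|\mathcal V|\ge p\big(\log A-0.57-\tfrac14\log(A-1)\big)\ge\tfrac p8\log A.$$

The last step is immediate for $A=2$ and follows from $\frac58\log3>0.57$ for $A\ge3$. Finally, $A\ge\sqrt{N/k}$. □

**Proof of Theorem 5.1(b).** We work with $G=\lambda=L_1=1$ and $L_2=\mu$. The general case follows by scaling parameters by $G/\lambda$, the training objective by $G^2/\lambda$, and row losses by $s$.

**The pool.** Set

$$q_0=\min\{q,\lfloor k/2\rfloor\},\qquad p=\max\{1,\lfloor r/2\rfloor\},\qquad m=\lfloor(k-q_0)/p\rfloor.$$

Then $q_0\ge q/3$, $\ r/4\le p\le\min\{r,k/2\}$, and $k/4\le pm\le k-q_0$. Take $A$ and $\mathcal V$ from Lemma C.1, so that $\log|\mathcal V|\ge rh/64$.

Let $e_0$ and $e_{ja}$, for $j\in[p]$ and $a\in[A]$, be an orthonormal basis of $\mathbb R^{pA+1}$. Each candidate $i$ has a feature vector $x_i$. There are $m$ copies of each $e_{ja}$ and $q_0$ copies of $e_0$, and all other features are zero. At least $k-pm$ zero features are available, because

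$$N-Apm-q_0-(k-pm)\ge(A-1)(k-pm)-q_0\ge0.$$

For $v\in\mathcal V$, let $S_v$ consist of all copies of $e_{1v_1},\dots,e_{pv_p}$ together with $k-pm$ zero features. Let $T_v$ replace $q_0$ of those zeros by the copies of $e_0$.

**Training.** Write $\theta=(t,\phi)\in\mathbb R\times\mathbb R^{pA+1}$, and define

$$\sigma=\frac{2m\sqrt p}{3k}\ge\frac1{6\sqrt p},\qquad Q(\phi)=\sqrt{\sigma^2+\|\phi\|^2}.$$

Let $\psi$ be a convex nondecreasing $C^\infty$ function with $\psi'(y)=y$ for $y\ge\sigma/2$. Convolving $y_+^2/2$ with a narrow symmetric mollifier gives one. Set

$$\ell_i(\theta)=-\langle x_i,\phi\rangle,\qquad r_0(\theta)=\tfrac12\|\theta\|^2+\psi(Q(\phi)-t).$$

These functions are $C^\infty$ and satisfy Assumption 3.1. The stationarity equations are

$$t=\psi'(Q-t),\qquad \phi+\psi'(Q-t)\,\phi/Q=\sum_iw_ix_i.$$

Because $Q\ge\sigma$, substitution shows that their unique solution is

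$$\phi(w)=\tfrac23\sum_iw_ix_i,\qquad t(w)=\tfrac12Q(\phi(w)). \tag{3}$$

The points $\phi_v=\phi(w_{S_v})$ have norm $\sigma$ and are orthogonal to $e_0$. The code distance gives $\|\phi_v-\phi_{v'}\|>\sigma/\sqrt2$ for $v\ne v'$. Moreover,

$$\phi(w_{T_v})=\phi_v+\frac{2q_0}{3k}e_0.$$

**Target rows.** The function $b(y)=(1-\|y\|^2)_+^3$ is $C^2$, and its gradient and Hessian have norm at most $6$. Put $\tau=\sigma/4$ and

$$b_v(\phi)=\tau\,b\Big(\frac{\phi-\phi_v}\tau+\frac{e_0}2\Big).$$

These functions are nonnegative and are supported on disjoint balls of radius $\tau$. For $v'\ne v$, the function $b_{v'}$ vanishes on the whole line $\phi_v+\mathbb Re_0$. A row is a sign vector $Z\in\{-1,1\}^{\mathcal V}$, with loss

$$f(\theta;Z)=\frac17\Big[Q(\phi)-2t+\frac1{200}\sum_vZ_vb_v(\phi)\Big].$$

We have $(\sigma^2/Q^3)I\preceq\nabla^2Q\preceq I/\sigma$. On each support, $\|\phi\|\le11\sigma/8$, so $Q\le2\sigma$ and $\nabla^2Q\succeq I/(8\sigma)$. The last term in brackets has Hessian norm at most $6/(200\tau)=0.12/\sigma$ there, and its Hessian vanishes elsewhere. Every row loss is therefore convex.

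The gradient norm of $f$ is at most $(\sqrt5+0.03)/7<1$. Its Hessian norm is at most $1.12/(7\sigma)\le\sqrt p\le\mu$. Thus Assumption 3.2 holds. By (3), every retrained model satisfies

$$f(\theta(w);Z)=\frac1{1400}\sum_vZ_vb_v(\phi(w)). \tag{4}$$

**The populations.** Let $\eta>0$ satisfy

$$\eta^2=\min\Big\{\frac14,\ \frac{rh+\log(1/\delta)}{128n}\Big\}.$$

Under $P_\circ$, the coordinates of $Z$ are independent with mean $\eta$. The law $P_v$ is the same except that coordinate $v$ has mean zero.

Under $P_v$, Equation (4) gives every subset nonnegative population loss and gives $S_v$ loss zero. Thus $S_v$ is globally optimal under $P_v$.

Under $P_\circ$, every $S_v$ can be improved. The function $y\mapsto(1-y^2)_+^3$ is nonincreasing for $y\ge0$ and has slope at most $-1/2$ on $[1/2,3/4]$. Comparing $S_v$ with $T_v$ gives

$$\mathrm{Reg}_q(S_v)\ge\frac\eta{2800}\min\Big\{\frac{2q_0}{3k},\frac\tau4\Big\}\ge\frac\eta{2800}\cdot\frac q{96k}>10^{-7}\varepsilon_n. \tag{5}$$

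The middle inequality uses $q_0\ge q/3$, $\ \tau/4\ge1/(96\sqrt p)$ and $p\le(k/q)^2$. The last uses $\eta q/k\ge\varepsilon_n/12$.

**No certifier separates the populations.** Suppose a certifier is $(\epsilon,\delta)$-reliable with $\epsilon\le10^{-7}\varepsilon_n$. Let $a_v$ be its probability of certifying $S_v$ given the rows, and let $a=\max_va_v$. Consider the selector that returns an $S_v$ attaining this maximum. Validity and (5) give $\mathbb E_\circ a\le\delta$. Power gives $\mathbb E_va\ge1/2$ for every $v$.

Let $\Lambda_v=dP_v^n/dP_\circ^n$, and let $\Lambda$ be the average of these ratios. Under $P_\circ^n$, the $\Lambda_v$ depend on different coordinates and are independent. Each has mean one and second moment $(1-\eta^2)^{-n}$. Since $a^2\le a$, Cauchy–Schwarz gives

$$\frac14\le(\mathbb E_\circ[a\Lambda])^2\le\delta\,\mathbb E_\circ\Lambda^2\le\delta\Big(1+\frac{(1-\eta^2)^{-n}}{|\mathcal V|}\Big).$$

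For $\delta\le1/10$, we have $1/(4\delta)-1\ge0.15/\delta\ge\delta^{-1/8}$. Therefore

$$n\log\frac1{1-\eta^2}\ge\log|\mathcal V|+\frac18\log\frac1\delta\ge\frac{rh+\log(1/\delta)}{64}.$$

But $\eta^2\le1/4$ bounds the left side by $\frac43n\eta^2\le(rh+\log(1/\delta))/96$. This contradiction proves part (b) with $c=10^{-7}$. □

**Remark C.2 (Stability does not imply the width bound).** Apply Lemma C.1 with $p=k$, and identify each codeword $v$ with the subset $\{(j,v_j):j\in[k]\}$ of the pool. The weights $w_v$ of these subsets are more than $1/2$ apart in $\ell_1$. For orthonormal vectors $e_v$, the map

$$w\mapsto\sum_v\big(\tfrac14-\|w-w_v\|_1\big)_+e_v$$

satisfies (2) with $G/\lambda=1$. Its image contains every $e_v/4$ and so has width $\Omega(\sqrt{kh})$.

## D Finite update maps

As before, $\Delta$ denotes a difference between two runs, and it suffices to treat finitely many runs.

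**Proof of Proposition 5.2.** A zero-sum combination of vectors has norm at most half the $\ell_1$ norm of its coefficients times their diameter. Hence

$$\|\Delta z_t\|\le\kappa_t\|\Delta z_{t-1}\|+b_t\|\Delta w\|_1,$$

which proves the first claim.

For the width, multiply the state at time $t$ by $c_K^{-1}\prod_{j>t}\kappa_j$. We may then assume $\kappa_t=1$ and $\sum_tb_t=1$. Put $\nu_t=b_t$ for $t<K$, $\ \nu_K=b_K+1$, and $a_t=\sum_{j\ge t}\nu_j\le2$. Fix a reference run $\bar z$, and represent each run by

$$x=\big(\sqrt{\nu_t}\,(z_t-\bar z_t)\big)_{t=1}^K.$$

The first claim gives $\|z_t-\bar z_t\|\le2$, so $\|x\|^2\le8$. Keep one weight vector for each distinct $x$.

The residuals $e_{t,i}=\Phi_{t,i}(z_{t-1})-z_t$ have weighted mean zero and norm at most $2b_t$. Squaring $\|\Delta z_t+\Delta e_{t,i}\|\le\|\Delta z_{t-1}\|$ gives

$$2\langle\Delta e_{t,i},\Delta z_t\rangle\le\|\Delta z_{t-1}\|^2-\|\Delta z_t\|^2.$$

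Multiply by $a_t$ and sum over $t$. Since $\Delta z_0=0$, the right side becomes $-\|\Delta x\|^2$. Therefore

$$V_i=x+\big(2a_te_{t,i}/\sqrt{\nu_t}\big)_{t=1}^K$$

satisfies $\langle\Delta V_i,\Delta x\rangle\le0$. Its weighted mean is $x$, and

$$\sum_iw_i\|V_i\|^2\le8+\sum_t64b_t^2/\nu_t\le72.$$

Lemma 4.1 bounds the width of the points $x$ by $12\sqrt h$. Projection onto the last block cannot increase width, and $\nu_K\ge1$. Undoing the scaling proves the second claim. The proof of Theorem 5.1(a) uses the training rule only through stability and width, so it applies with a larger universal constant. □

**Proof of Proposition 5.3.** Let $\Omega_t$ be the width of the states reachable at time $t$, and let $h_m=\log(N/m)$. Since $\Omega_0=0$, it suffices to show

$$\Omega_t\le\kappa_t\Omega_{t-1}+\pi b_t\sqrt{2h_m}. \tag{6}$$

Take finitely many distinct pairs $(z,y)=(\kappa_tz_{t-1},z_t)$, each with the weights $w$ of its last step. Put $e_i=\Phi_{t,i}(z_{t-1})-y$. The hypotheses give

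$$\sum_iw_ie_i=0,\qquad \|y-z\|^2+\sum_iw_i\|e_i\|^2\le b_t^2,\qquad \|\Delta y\|^2+2\langle\Delta y,\Delta e_i\rangle\le\|\Delta z\|^2.$$

Following the circular interpolation of Alexander (1985), define, for $0\le\alpha\le\pi/2$,

$$x_\alpha=\big(z+\sin^2\!\alpha\,(y-z),\ \ \sin\alpha\cos\alpha\,(y-z)\big).$$

This path joins $(z,0)$ to $(y,0)$ and has speed $\|\dot x_\alpha\|=\|y-z\|$. It also satisfies

$$\|\Delta x_\alpha\|^2=\cos^2\!\alpha\,\|\Delta z\|^2+\sin^2\!\alpha\,\|\Delta y\|^2.$$

Set $V_i=\dot x_\alpha+2\cos\alpha\,(\sin\alpha\,e_i,\ \cos\alpha\,e_i)$. Differentiating the last identity and expanding the second term of $V_i$ gives

$$\langle\Delta V_i,\Delta x_\alpha\rangle=\sin\alpha\cos\alpha\,\big(\|\Delta y\|^2-\|\Delta z\|^2+2\langle\Delta y,\Delta e_i\rangle\big)\le0.$$

Moreover, $\sum_iw_iV_i=\dot x_\alpha$ and $\sum_iw_i\|V_i\|^2\le4b_t^2$.

For $0<\alpha<\pi/2$ the points $x_\alpha$ are distinct, so the Gaussian maximizer is almost surely unique. By dominated convergence, their width is differentiable in $\alpha$, with derivative $\mathbb E\langle\xi,\dot x_\alpha\rangle$ evaluated at that maximizer. Lemma 4.1, with $m$ in place of $k$, bounds this derivative by $2b_t\sqrt{2h_m}$. Integration over $[0,\pi/2]$ proves (6). □
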